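# A BÖTTCHER-TYPE THEOREM ON A SET OF DENSITY ONE FOR NEWTON'S METHOD IN $\mathbb R^d$ WITH A CENTER-HÖLDER, NON-NILPOTENT SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^\star$ be a simple zero of a twice Fréchet differentiable system $F$ in $\mathbb R^d$ whose second derivative is center-Hölder at $x^\star$, and let $Q(h)=\frac12F'(x^\star)^{-1}F''(x^\star)[h,h]$. Suppose that no iterate of $Q$ vanishes identically. We prove that for all starting points within distance $r$ of $x^\star$, except for a fraction $O(r^\tau)$ with $\tau>0$, the errors of Newton's method are asymptotic to an exact orbit of $Q$, and the order of convergence is exactly two. If $\det Q'\not\equiv0$, the method is bi-Lipschitz conjugate to $Q$ on a set of this size. No hyperbolicity is assumed, and $Q$ may have nontrivial zeros. Examples show that the exceptional set can have interior points for $F$ of class $C^\infty$, and that continuity of $F''$ is not enough.

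*2020 Mathematics Subject Classification*: Primary 65H10; Secondary 37C15, 37F80, 41A17.

*Key words and phrases*: Newton's method, local convergence, second Fréchet derivative, exact order, Böttcher coordinate, shadowing.

## 1. Introduction

Let $F$ be a twice Fréchet differentiable map from an open set $\Omega\subseteq\mathbb R^d$ to $\mathbb R^d$, and let $x^\star$ solve

$$F(x)=0.\tag{1.1}$$

This paper is about the errors $h_n=x_n-x^\star$ of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.2}$$

Local convergence theorems bound these errors from above. Our aim is to find their actual asymptotic behavior. We use two conditions:

$\mathbf A_1$. $F(x^\star)=0$ and $F'(x^\star)$ is invertible;

$\mathbf A_2$. $\|F'(x^\star)^{-1}(F''(x)-F''(x^\star))\|\le c|x-x^\star|^\alpha$ on $\Omega$, where $0<\alpha\le1$.

For $\alpha=1$, and in Banach spaces, Argyros and Khattri [1, Theorem 5.1] proved that near $x^\star$

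$$|h_{n+1}|\le\frac{b/2+c|h_n|/3}{1-L_0|h_n|}\,|h_n|^2.\tag{1.3}$$

Here $b$ bounds $\|F'(x^\star)^{-1}F''(x^\star)\|$ and $L_0$ is a center-Lipschitz constant of $F'(x^\star)^{-1}F'$. They then compared (1.3) numerically with the true errors. Behind (1.3) lies the error equation

$$h_{n+1}=Q(h_n)+O(|h_n|^{2+\alpha}),\qquad Q(h)=\tfrac12F'(x^\star)^{-1}F''(x^\star)[h,h].\tag{1.4}$$

The question is whether $Q$ describes the whole sequence $\{h_n\}$, and not only one step.

The classical lower bound [11, 10.2.2] says that the order is exactly two if $Q(h)\ne0$ for all $h\neq0$. This hypothesis fails whenever $F$ is affine in one of the unknowns, as in eigenvalue problems, in Lagrange multiplier systems, and in [1, Example 6.4]. Without it, the remainder in (1.4) can dominate. Consider on $\mathbb R^2$

$$Q(u,v)=u\,(u\cos\vartheta-v\sin\vartheta,\ u\sin\vartheta+v\cos\vartheta),\qquad\vartheta/\pi\notin\mathbb Q.\tag{1.5}$$

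Every orbit of this map that avoids $0$ comes arbitrarily close in direction to the line $u=0$, on which $Q$ vanishes. An arbitrarily small change at one step can make a later iterate exactly zero.

In one complex variable, Böttcher's theorem conjugates a superattracting germ to its leading term. Hubbard and Papadopol [10] observed that this fails in several variables. For instance, $(u^2,v^2-u^3)$ is not conjugate to $(u^2,v^2)$ near the origin of $\mathbb C^2$; see [8, Introduction]. Conjugacies on subsets were obtained under hyperbolicity assumptions in [2, 10], and for skew products in [16]. Buff, Epstein and Koch [5] characterized the germs with nondegenerate leading part that admit a holomorphic conjugacy. Lower bounds for the size of typical orbits come from plurisubharmonic Green functions [8, 10, 14]. In particular, [8, Theorem B] covers all dominant superattracting germs in $\mathbb C^2$. All these results need holomorphic maps, and so do not apply under $(\mathbf A_1)$, $(\mathbf A_2)$.

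Call $Q$ *nilpotent* if some iterate $Q^n$ vanishes identically. Assume $(\mathbf A_1)$, $(\mathbf A_2)$ and that $Q$ is not nilpotent. We show in Theorem 5.1 that

$$h_n=Q^n(z)+O(|Q^n(z)|^{1+\tau})\quad(n\ge0),\qquad 0<\lim_{n\to\infty}|h_n|^{2^{-n}}<1,\tag{1.6}$$

for all $h_0$ in the ball of radius $r$ except a fraction $O(r^\tau)$. Here $\tau>0$, and $z$ is obtained from $h_0$ by a fixed bi-Lipschitz change of variables. If $\det Q'\not\equiv0$, this change of variables is an exact conjugacy on the good set. Thus Böttcher's theorem holds in every dimension on a set of density one. To our knowledge, this is new even for holomorphic maps. If $Q$ is nilpotent, (1.6) holds for no starting point.

The main step is Proposition 3.2, a lower bound for the Jacobians of all iterates of a homogeneous polynomial map outside a single small set. Estimating each iterate separately and summing would lose a factor $\log n$ in the exponent, and the remainder in (1.4) leaves no room for that loss. We avoid it by lowering the degree of a test polynomial at every step. This uses $L^2$ estimates in the manner of Bombieri [4] and Demailly [7], and is modeled on an estimate for valuations due to Blum and Jonsson [3]. The idea of seeking a conjugacy only on a large closed set comes from KAM theory [12].

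Sections 2 and 3 contain the polynomial estimates. Section 4 proves the conjugacy theorem for iterations of any order $p\ge2$, and Section 5 applies it to (1.2). Section 6 gives examples.

Throughout, $|\cdot|$ is the Euclidean norm, $B_r=\{x\in\mathbb R^d:|x|\le r\}$, and $\mathbb B$ is the closed unit ball of $\mathbb C^d$. Powers of maps denote iterates. From now on $C$ and $c$ are positive constants that may change from line to line.

## 2. Polynomial estimates—I

Polynomials in this section have complex coefficients and $d$ variables. Let $D(z,\delta)\subset\mathbb C^d$ be the closed polydisc with center $z$ and radius $\delta$, and let $\|P\|_{z,\delta}$ be the maximum of $|P|$ on it. We call $P$ *steady* on $D(z,\delta)$ if $P(z)\neq0$ and $\frac12|P(z)|\le|P|\le2|P(z)|$ there.

**LEMMA 2.1.** *Let $P\ne0$ have degree at most $k$. The set of $z\in B_1$ such that $P$ is not steady on $D(z,\delta)$ has volume at most $C(k+1)^{d+2}\delta$, where $C$ depends only on $d$.*

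*Proof.* Put $\Lambda=1/(3d\delta)$, and let $S$ have degree at most $k$. On a real line parallel to the $i$th axis, the inequality $|\partial_iS|>\Lambda|S|$ can hold only within distance $k/\Lambda$ of one of at most $k$ complex roots. So it holds on a subset of $B_1$ of volume at most $Ck^2\delta$.

Remove these sets for every $i$ and for each of the at most $(k+1)^d$ nonzero derivatives $S=\partial^\beta P$. At a remaining point $z$ we have $|\partial^\beta P(z)|\le\Lambda^{|\beta|}|P(z)|$ for all $\beta$. Hence $P(z)\ne0$, and Taylor's formula gives $|P-P(z)|\le(e^{1/3}-1)|P(z)|$ on $D(z,\delta)$. ∎

The constant in the next lemma depends on the dimension of a space of polynomials, but not on their degree. The proof is the classical division and differentiation argument.

**LEMMA 2.2.** *Let $W$ be a linear space of polynomials of degree at most $k$, with $\dim W\le M$. There is a family $\mathcal S(W)$ of at most $(d+1)^M$ nonzero polynomials of degree at most $2^Mk$ with the following property. If all its members are steady on $D(z,\delta)$, then*

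$$\|P\|_{z,\delta}\le\big(132\,d\,2^M\delta/\delta'\big)^M\|P\|_{z,\delta'}\qquad(P\in W,\ 0<\delta'\le\delta).$$

*Proof.* We use induction on $M$. For $W=0$ take the empty family. Otherwise fix $P_1\in W\setminus\{0\}$ and put

$$W_i=\{P_1\partial_iP-P\partial_iP_1:P\in W\},\qquad\mathcal S(W)=\{P_1\}\cup\bigcup_{i=1}^d\mathcal S(W_i).$$

Each $W_i$ has dimension at most $M-1$, and its members have degree at most $2k$. So $\mathcal S(W)$ has the stated size and degrees.

Let $f=P/P_1$ and $K=(132\,d\,2^M\delta/\delta')^{M-1}$. Since $P_1^2\partial_if\in W_i$, the induction hypothesis and Cauchy's estimate give

$$\|\partial_if\|_{z,\delta}\le16K\|\partial_if\|_{z,\delta'/2}\le32K\|f\|_{z,\delta'}/\delta'.$$

Integrating from $z$, we obtain $\|f\|_{z,\delta}\le33dK(\delta/\delta')\|f\|_{z,\delta'}$. Multiplication by $P_1$ costs a further factor $4$. ∎

## 3. Polynomial estimates—II

Fix a homogeneous polynomial map $H:\mathbb R^d\to\mathbb R^d$ of degree $p\ge2$ that is not nilpotent, and extend it to $\mathbb C^d$. The Zariski closures $V_j$ of $H^j(\mathbb C^d)$, $j\ge1$, form a decreasing sequence of irreducible cones of positive dimension. Let $m$ be the first index with $V_m=V_{m+1}$. Then $m\le d$, and $V_j=V_m$ for all $j\ge m$. Put

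$$V=V_m,\qquad\ell=\dim V,\qquad G=H^m,\qquad q=p^m.$$

The maps $G:V\to V$ and $G^n:\mathbb C^d\to V$, $n\geq 1$, are dominant, and $G'$ has rank at most $\ell$ everywhere. If $\det H'\not\equiv0$, then $m=1$ and $V=\mathbb C^d$.

Conjugation by a dilation multiplies $H$ by any positive constant we wish. We may therefore assume that

$$\begin{gathered}|H(x)|\le|x|^p,\quad\|G'(x)\|\le|x|^{q-1}\quad(x\in\mathbb C^d),\\ \|G'(x)\|\le\tfrac12,\quad\|G''(x)\|\le\tfrac12\quad(|x|\le3).\end{gathered}\tag{3.1}$$

By the chain rule, the first and second derivatives of every $G^n$ then have norm at most $1$ for $|x|\le3$.

Choose a linear map $\Pi:\mathbb C^d\to\mathbb C^\ell$ with real coefficients such that $\|\Pi\|\le1$ and $V\cap\ker\Pi=\{0\}$. If $V=\mathbb C^d$, take the identity. Then $\Pi|_V$ is finite and onto, and $|x|\le C|\Pi x|$ on $V$. Since $\Pi G$ is dominant, there is a coordinate subspace $L$ of dimension $\ell$ for which the first of the polynomials

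$$J_n(z)=\det\big(\Pi\,(G^n)'(z)|_L\big),\qquad n\ge1,$$

is nonzero. The polynomial $J_n$ is homogeneous of degree $\ell(q^n-1)$.

Let $\omega=\Pi^*(dy_1\wedge\dots\wedge dy_\ell)$. On $V$ we have $G^*\omega=(A/\tilde A)\,\omega$, where $A$ and $\tilde A$ are polynomials that do not vanish identically on $V$. We scale them so that $|\tilde A|\le1$ on $\mathbb B$. Pulling back by $G^n$ gives $(\tilde A\circ G^n)J_{n+1}=(A\circ G^n)J_n$. Thus every $J_n$ is nonzero, and

$$|J_{n+1}|\ge|A\circ G^n|\,|J_n|\quad\text{on }\mathbb B.\tag{3.2}$$

Write $\|P\|_V=\max_{V\cap\mathbb B}|P|$, and define a measure $\nu$ on $V$ by

$$\int\phi\,d\nu=\int_{\mathbb C^\ell}\ \sum_{x\in V,\ \Pi x=y}\phi(x)\,dy.$$

We use two known results.

**(S)** (Sadullaev [13].) For each nonempty open subset $U$ of the regular part of the irreducible algebraic set $V$, there is $c\in(0,1)$ such that $\sup_U|P|\ge c^k\|P\|_V$ for all $k$ and all polynomials $P$ of degree at most $k$.

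**(H)** (Hörmander [9, Theorem 4.4.2]; for manifolds, Demailly [6].) Let $Z$ be a Stein manifold with a local biholomorphism $y:Z\to\mathbb C^\ell$, carrying the pulled back Euclidean metric and measure. Let $\varphi$ be plurisubharmonic on $Z$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\beta$ has a solution with

$$\int|v|^2e^{-\varphi}(1+|y|^2)^{-2}\le C\int|\beta|^2e^{-\varphi},$$

where $C$ depends only on $\ell$.

The next lemma replaces a polynomial by one of lower degree that is, on average, correspondingly small wherever the first one is small.

**LEMMA 3.1.** *There is an integer $C_0\geq 1$, depending only on $V$ and $\Pi$, with the following property. Let $1\le\mu\le k$ be integers, and let $P$ be a polynomial with $\deg P\le k$ and $\|P\|_V=1$. Then there is a polynomial $S$ such that*

$$\deg S\le\mu+C_0,\qquad\|S\|_V=1,\qquad\int_{V\cap\mathbb B}|S|^2|P|^{-2\mu/k}\,d\nu\le C_0^k.$$

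*Proof.* Let $\lambda$ be the degree of $\Pi|_V$. Choose a linear form $w$ and an algebraic hypersurface $\Sigma\subset\mathbb C^\ell$ such that $Z=V\setminus\Pi^{-1}(\Sigma)$ is a smooth unramified cover of $\mathbb C^\ell\setminus\Sigma$ and $w$ is injective on each of its fibers. Then $Z$ is affine, hence Stein, and $y=\Pi x$ gives local coordinates on it.

Fix a coordinate ball $U$ that is relatively compact in $Z\cap\operatorname{int}\mathbb B$. By (S) there is $a\in\overline U$ with $|P(a)|\ge c^k$. By Cauchy's estimate, $|P|\ge c^k/2$ on the coordinate ball about $a$ of radius $\rho=c^k/C$. Let $\xi$ be a cutoff function supported in this ball, equal to $1$ on the ball of half the radius, with $|\bar\partial\xi|\le C/\rho$. Apply (H) with

$$\beta=\bar\partial\xi,\qquad\varphi=\frac{2\mu}k\log|P|+2\ell\log|y-\Pi a|.$$

We have $\int|\beta|^2e^{-\varphi}d\nu\le C^k$. The solution $v$ is holomorphic near $a$, and $v(a)=0$ because $e^{-\varphi}$ is not integrable there. So $f=\xi-v$ is holomorphic on $Z$, $f(a)=1$, and

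$$\int_Z|f|^2|P|^{-2\mu/k}(1+|y|^2)^{-\ell-2}\,d\nu\le C^k.\tag{3.3}$$

The maximum principle on the lines of the cone $V$ gives $|P(x)|\le\max(1,|x|)^k$ on $V$. Hence $|f|^2(1+|y|^2)^{-\mu-\ell-2}$ is $\nu$-integrable. For $y\notin\Sigma$ put

$$S_0(y,T)=\sum_{x}f(x)\prod_{x'\ne x}(T-w(x')),$$

where $x,x'$ run over the fiber above $y$. The coefficients of this polynomial in $T$ are holomorphic off $\Sigma$, and square integrable with the weight $(1+|y|^2)^{-\mu-\ell-\lambda-1}$. They therefore extend across $\Sigma$ and are polynomials of degree at most $\mu+\lambda$.

Thus $S_1(x)=S_0(\Pi x,w(x))$ is a polynomial of degree at most $\mu+2\lambda$. On $Z$ it equals $f\Delta$, where $\Delta(x)=\prod_{x'\neq x}(w(x)-w(x'))$. The function $|\Delta|$ is bounded on $Z\cap\mathbb B$ and bounded away from zero on $\overline U$. Hence $\|S_1\|_V\ge|\Delta(a)|\ge c$, and (3.3) shows that $S=S_1/\|S_1\|_V$ has the required properties. ∎

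**PROPOSITION 3.2.** *There is a constant $C$ such that, for every $t\ge1$,*

$$\operatorname{vol}\big\{z\in B_{1/2}:\ |J_n(z)|<e^{-Ctq^n}\text{ for some }n\ge1\big\}\le Ce^{-t}.$$

*Proof.* Constants in this proof do not depend on $n$, $t$ or $z$. We may assume that $t$ is large. Put

$$\delta_n=\exp(-t-n^{2d+1}),\qquad W_n=\{P\circ G^n:\deg P\le n^2\}.$$

Then $D(z,\delta_n)\subset\mathbb B$ for $z\in B_{1/2}$, and $\dim W_n\le(n^2+1)^d$. The family $\mathcal S_n=\mathcal S(W_n)\cup\{J_n,A\circ G^n\}$ has cardinality and degrees at most $\exp(Cn^{2d})$. By Lemma 2.1, for $z$ outside a set of volume $Ce^{-t}$, all members of $\mathcal S_n$ are steady on $D(z,\delta_n)$ for all $n\ge1$. Fix such a $z\in B_{1/2}$.

Define $a_n$ and $s_n$ by

$$\begin{aligned}\exp(-q^na_n)&=|J_n(z)|,\\ \exp(-n^2q^ns_n)&=\min\{\|P\circ G^n\|_{z,\delta_n}:\deg P\le n^2,\ \|P\|_V=1\}.\end{aligned}$$

The minimum compares two norms on a finite-dimensional space of functions on $V$, so it is attained and positive. By (3.1), $a_n,s_n\ge0$. We must prove that $a_n\le Ct$.

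Let $k_A=\max(1,\deg A)$, and fix $n_0$ with $n_0^2\ge2\max(C_0,k_A)$. Every polynomial $S$ of degree at most $k$ satisfies $\|S\|_{0,1}\le\|S\|_{z,2}\le(2/\delta_n)^k\|S\|_{z,\delta_n}$. This, the steadiness of $J_n$, and the equivalence of norms in finite dimension give

$$a_n,\ s_n\le Ct\qquad(n\le n_0).\tag{3.4}$$

Now let $n\ge n_0$. We establish two recursive inequalities.

First, use $(A/\|A\|_V)^j$ with $j=\lfloor n^2/k_A\rfloor$ in the definition of $s_n$. Since $A\circ G^n$ is steady, we get $|A(G^n(z))|\ge c\exp(-2k_Aq^ns_n)$. By (3.2) and $q\ge2$, there is a constant $C_1$ with

$$a_{n+1}\le\tfrac12a_n+C_1(s_n+t).\tag{3.5}$$

Second, let $P$ attain the minimum that defines $s_{n+1}$. Put $k=q(n+1)^2$ and $P_1=P\circ G/\|P\circ G\|_V$, so that $\deg P_1\le k$. The set $G(V\cap\mathbb B)$ contains a nonempty open subset of the regular part of $V$. So (S) gives $\|P\circ G\|_V\ge c^k$, and hence

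$$|P_1\circ G^n|^{1/k}\le C\exp(-q^ns_{n+1})\quad\text{on }D(z,\delta_{n+1}).\tag{3.6}$$

Apply Lemma 3.1 to $P_1$ with $\mu=n^2-C_0$. We obtain $S$ with $\deg S\le n^2$ and $\|S\|_V=1$.

On each complex slice parallel to $L$, the map $\Pi G^n$ has Jacobian $J_n$. By Bézout's theorem, it takes each value at no more than $q^{n\ell}$ points of the slice at which $J_n\neq0$. Changing variables on each slice and integrating over the slices gives

$$\int_{D(z,\delta_{n+1})}|S\circ G^n|^2\,|P_1\circ G^n|^{-2\mu/k}\,|J_n|^2\le Cq^{n\ell}C_0^k.$$

By (3.6) and the steadiness of $J_n$,

$$\int_{D(z,\delta_{n+1})}|S\circ G^n|^2\le C^{n^2}\exp\big(2q^n(a_n-\mu s_{n+1})\big).$$

The mean value inequality bounds $\|S\circ G^n\|_{z,\delta_{n+1}/2}$ by $C\delta_{n+1}^{-d}$ times the square root of this integral. Lemma 2.2 then lets us pass from the radius $\delta_{n+1}/2$ to $\delta_n$ at the cost of a factor $\exp(Cn^{4d})$. Therefore

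$$-n^2q^ns_n\le\log\|S\circ G^n\|_{z,\delta_n}\le q^n(a_n-\mu s_{n+1})+Ctn^{4d}.$$

As $n^{4d}q^{-n}$ is bounded, it follows that $(n^2-C_0)s_{n+1}\le n^2s_n+a_n+Ct$. Hence

$$s_{n+1}\le s_n+Cn^{-2}(s_n+a_n+t).\tag{3.7}$$

Set $v_n=\max\{s_n+t,\ a_n/(2C_1)\}$. By (3.5) and (3.7), $v_{n+1}\le(1+Cn^{-2})v_n$. The product of these factors converges, so (3.4) gives $v_n\le Ct$ for all $n\ge n_0$. ∎

## 4. Shadowing and conjugacy

We keep the notation of Section 3, and now regard $L$ as a real subspace. For a map $f$ on an arbitrary set $U\subset\mathbb R^d$, write $[f]_U=\sup_U|f|+\operatorname{Lip}(f|_U)$. We first work at a single scale.

**LEMMA 4.1.** *Let $\varepsilon>0$ be sufficiently small, depending only on $G$ and $\Pi$, and put $\varepsilon_n=\varepsilon^{q^n}$. Suppose that $[R_n]_{B_3}\le\varepsilon_n$ for $n\ge0$, and define*

$$Y_0=\mathrm{id},\qquad Y_{n+1}=(G+R_n)\circ Y_n.$$

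*Let $K\subset B_1$ be a set on which $|J_{n+2}|\ge\varepsilon_n^{1/10}$ for all $n\ge0$. Then there is a map $\Psi:K\to B_2$ such that $[\Psi-\mathrm{id}]_K\le3\varepsilon^{1/2}$ and*

$$|Y_{n+1}(\Psi(z))-G^{n+1}(z)|\le3\varepsilon_n^{1/2}\qquad(z\in K,\ n\ge0).$$

*Proof.* Each $Y_n$ is a $1$-Lipschitz map of $B_3$ into itself. Put $\theta_n=\varepsilon_n^{1/10}$, and let $U_n\subset B_2$ be the closed $\varepsilon_n^{1/3}$-neighborhood of $K$. The $J_n$ are uniformly Lipschitz on $B_3$, so $|J_{n+2}|\ge\theta_n/2$ on $U_n$.

We construct maps $\psi_n:U_{n+1}\to U_n$ with $[\psi_n-\mathrm{id}]_{U_{n+1}}\le\varepsilon_n^{1/2}$ such that $\Psi_n=\psi_0\circ\dots\circ\psi_{n-1}$ satisfies

$$G\circ Y_n\circ\Psi_n=G^{n+1}\quad\text{on }U_n.\tag{4.1}$$

Any composition of consecutive maps $\psi_j$ is then $2$-Lipschitz. For $n=0$, (4.1) holds with $\Psi_0=\mathrm{id}$. Assume it for some $n$. Then

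$$Y_{n+1}\circ\Psi_n=G^{n+1}+\varrho,\qquad\varrho=R_n\circ Y_n\circ\Psi_n,\qquad[\varrho]_{U_n}\le2\varepsilon_n.\tag{4.2}$$

Hence $\Pi G\circ Y_{n+1}\circ\Psi_n=f+\eta$, where

$$f=\Pi G^{n+2},\qquad\eta=\int_0^1\Pi G'(G^{n+1}+s\varrho)\varrho\,ds,\qquad[\eta]_{U_n}\le C\varepsilon_n.$$

*The projected equation.* For $y\in U_{n+1}$ let $M_y=f'(y)|_L$. Since $\|M_y\|\le1$ and $|\det M_y|\ge\theta_n/2$, we have $\|M_y^{-1}\|\le2/\theta_n$. For $u\in L$ with $|u|\le\varepsilon_n^{1/2}$, the point $y+u$ lies in $U_n$, and we set

$$T_y(u)=u-M_y^{-1}\big(f(y+u)-f(y)+\eta(y+u)\big).$$

Then $\operatorname{Lip}T_y\le C\varepsilon_n^{1/2}/\theta_n\le\frac12$ and $|T_y(0)|\le C\varepsilon_n/\theta_n$. So $T_y$ has a fixed point $u(y)$, and $|u(y)|\le C\varepsilon_n/\theta_n$.

Let $y'\in U_{n+1}$ and $u'=u(y')$. Subtracting the equation $f(y'+u')-f(y')+\eta(y'+u')=0$ and using $\|f''\|\le1$, we find

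$$|u(y)-u'|\le2|T_y(u')-u'|\le C\theta_n^{-1}(|u'|+\varepsilon_n)|y-y'|.$$

Thus $[u]_{U_{n+1}}\le C\varepsilon_n^{4/5}\le\varepsilon_n^{1/2}$. Define $\psi_n(y)=y+u(y)$.

*Removing the projection.* Fix $y\in U_{n+1}$, and put $a=Y_{n+1}(\Psi_{n+1}(y))$ and $b=G^{n+1}(y)$. By construction $\Pi G(a)=\Pi G(b)$, and (4.2) gives $|a-b|\le\varepsilon_n^{1/2}$. We must show that $G(a)=G(b)$.

The map $S=(G^{n+1})'(y)M_y^{-1}$ is a right inverse of $\Pi G'(b)$, of norm at most $2/\theta_n$. For $s\in[0,1]$ consider

$$v\mapsto v-S\big(\Pi G(b+s(a-b)+v)-\Pi G(b)\big)$$

on the ball $|v|\le\varepsilon_n^{1/3}$ in the range of $S$. Its Lipschitz constant is at most $C\varepsilon_n^{1/3}/\theta_n\le\frac12$, and it moves $0$ by at most $2\varepsilon_n^{2/5}$. So it has a unique fixed point $v(s)$, which is Lipschitz in $s$ and vanishes for $s=0$ and $s=1$.

The path $b+s(a-b)+v(s)$ joins $b$ to $a$, and $\Pi G$ is constant on it. Along this path $\|\Pi G'S-I\|\le\frac12$, so $\Pi G'$ has rank $\ell$. Since $G'$ has rank at most $\ell$, the kernels of $G'$ and $\Pi G'$ coincide there. Hence $G$ is constant on the path, which proves (4.1) for $n+1$.

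*The limit.* For $z\in K$ the limits $z^{(n)}=\lim_{j\to\infty}\psi_n\circ\dots\circ\psi_j(z)$ exist, lie in $U_n$, and satisfy $|z^{(n)}-z|\le2\varepsilon_n^{1/2}$. Put $\Psi(z)=z^{(0)}=\Psi_n(z^{(n)})$. Then $[\Psi-\mathrm{id}]_K\le2\sum_j\varepsilon_j^{1/2}\le3\varepsilon^{1/2}$. By (4.2), $Y_{n+1}(\Psi(z))$ is within $\varepsilon_n$ of $G^{n+1}(z^{(n)})$, and the last assertion follows. ∎

Now let $N$ be a map defined near $0\in\mathbb R^d$ such that, for some $\alpha\in(0,1]$,

$$N(0)=0,\qquad\operatorname{Lip}\big((N-H)|_{B_r}\big)=O(r^{p-1+\alpha})\quad(r\to0).\tag{4.3}$$

For each fixed $j$, and whether or not $H$ is nilpotent, it follows that

$$\operatorname{Lip}\big((N^j-H^j)|_{B_r}\big)=O(r^{p^j-1+\alpha}).\tag{4.4}$$

Indeed, $y\mapsto r^{-p^j}N^j(ry)$ is a composition of $j$ maps, each within $O(r^\alpha)$ of $H$ in the norm $[\,\cdot\,]$ on any fixed ball. Since $H$ is smooth, the integral formula used above for $\eta$ shows that the composition is within $O(r^\alpha)$ of $H^j$.

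**THEOREM 4.2.** *Let $H:\mathbb R^d\to\mathbb R^d$ be a homogeneous polynomial map of degree $p\ge2$ that is not nilpotent, and let $N$ satisfy (4.3). Then there are constants $C,\tau>0$, a compact set $E\ni0$, and a bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^d$ fixing $0$, with the following properties.*

(i) *For all $r>0$,*
$$\operatorname{vol}(B_r\setminus E)+\operatorname{vol}(B_r\setminus\Psi(E))\le Cr^{d+\tau},\qquad\operatorname{Lip}\big((\Psi-\mathrm{id})|_{E\cap B_r}\big)\le Cr^\tau.$$

(ii) *For $z\in E\setminus\{0\}$, the limit $g(z)=\lim_n|H^n(z)|^{p^{-n}}$ exists and lies in $(0,1)$, and*
$$|N^n(\Psi(z))-H^n(z)|\le C|H^n(z)|^{1+\tau}\qquad(n\ge0).$$

(iii) *If $\det H'\not\equiv0$, then $H(E)\subset E$ and $N\circ\Psi=\Psi\circ H$ on $E$.*

*Proof.* The statement is unaffected by a dilation, so we assume (3.1). Put $\kappa=\alpha/(15q^2)$ and $\gamma=\alpha/(5q)$.

*Step 1: the good set.* Let $\Gamma$ consist of $0$ and all $z\ne0$ such that

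$$|J_{n+2}(z/|z|)|\ge|z|^{\kappa q^n}\qquad(n\ge0).\tag{4.5}$$

This set is closed. For $0\neq z\in B_r$, homogeneity gives $|J_{n+2}(z/|z|)|\ge|J_{n+2}(z/(2r))|$. Apply Proposition 3.2 with $t=\kappa\log(1/r)/(Cq^2)$. For small $r$ we obtain

$$\operatorname{vol}(B_r\setminus\Gamma)\le Cr^{d+c}.\tag{4.6}$$

For a unit vector $\zeta$, (3.1) gives $|J_{n+2}(\zeta)|\le\|G'(G^n(\zeta))\|^\ell\le|G^n(\zeta)|$. So $|G^n(z)|\ge|z|^{(1+\kappa)q^n}$ on $\Gamma$. The sequence $|H^i(z)|^{p^{-i}}$ is nonincreasing by (3.1). Hence

$$|z|^{(1+\kappa)p^i}\le|H^i(z)|\le|z|^{p^i}\qquad(z\in\Gamma,\ i\ge0).\tag{4.7}$$

This proves the assertion about $g$ for small $z\in\Gamma\setminus\{0\}$.

*Step 2: one shell.* For small $r$, put $\varepsilon=r^{\alpha/2}$ and

$$R_n(y)=r^{-q^{n+1}}(N^m-G)(r^{q^n}y).$$

By (4.4), $[R_n]_{B_3}\le Cr^{\alpha q^n}\le\varepsilon_n$. The maps of Lemma 4.1 are then $Y_n(y)=r^{-q^n}N^{mn}(ry)$. Let $\Gamma_r=\{z\in\Gamma:r/4\le|z|\le r\}$. On $K=r^{-1}\Gamma_r$,

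$$|J_{n+2}|\ge4^{-\ell q^{n+2}}(r/4)^{\kappa q^n}\ge r^{2\kappa q^n}\ge\varepsilon_n^{1/10}.$$

Apply Lemma 4.1 and scale back. We obtain a map $\Psi^{(r)}$ on $\Gamma_r$ with $\operatorname{Lip}(\Psi^{(r)}-\mathrm{id})\le3r^{\alpha/4}$ and

$$|N^{mn}(\Psi^{(r)}(z))-G^n(z)|\le3r^{(1+\alpha/(4q))q^n}\le|z|^{(1+\gamma)q^n}\qquad(n\ge0).\tag{4.8}$$

Let $i=mn+j$ with $0\le j<m$, and put $s=|z|^{q^n}$. By (4.4) and (4.8),

$$|N^i(\Psi^{(r)}(z))-H^i(z)|\le Cs^{p^j+\gamma}\le s^{(1+\gamma/q)p^j}=|z|^{(1+3\kappa)p^i},$$

where we used $p^j\le q/2$ to absorb the constant. By (4.7), the right-hand side is at most $|H^i(z)|^{1+\kappa}$. This is the estimate in (ii).

*Step 3: joining the shells when $\det H'\equiv0$.* Put $r_k=4^{-k}$. Let $E$ be the union of $\{0\}$ and the sets

$$\{z\in\Gamma:\ r_{k+1}+r_k^{1+\gamma/2}\le|z|\le r_k\},\qquad k\ge k_0,$$

with $k_0$ large. On the $k$th set put $\Psi=\Psi^{(r_k)}$, and let $\Psi(0)=0$.

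A point of the $k$th set is at distance at least $r_k^{1+\gamma/2}$ from all later sets and from $0$. By (4.8), $\Psi$ moves each of these points by at most $r_k^{1+\gamma}$. Together with Step 2, this gives the Lipschitz bound in (i). The bound for $\operatorname{vol}(B_r\setminus E)$ follows from (4.6).

*Step 4: joining the shells when $\det H'\not\equiv0$.* Here $G=H$, $q=p$ and $J_n=\det(G^n)'$. Put $E=\Gamma\cap B_{r_0}$ with $r_0$ small. For $z\in E\setminus\{0\}$, the chain rule, (3.1) and (4.5) give

$$|J_{n+2}(G(z))|=\frac{|J_{n+3}(z)|}{|J_1(z)|}\ge|z|^{d(q^{n+3}-q)+\kappa q^{n+1}}\ge|G(z)|^{d(q^{n+2}-1)+\kappa q^n}.$$

So $G(z)$ satisfies (4.5), and $H(E)\subset E$.

Fix $z\in E\setminus\{0\}$ and $j\in\{0,1\}$. We claim that at most one $N$-orbit $(x_n)_{n\ge j}$ satisfies

$$|x_n-G^n(z)|\le|z|^{(1+\gamma)q^n}\qquad(n\ge j).\tag{4.9}$$

Put $r=|z|$, $\zeta=z/r$ and $y_n=r^{-q^n}x_n$. Then $y_{n+1}=(G+R_n)(y_n)$ and $|y_n-G^n(\zeta)|\le r^{\gamma q^n}$. The least singular value of $G'(G^n(\zeta))$ is at least $|J_{n+2}(\zeta)|\ge r^{\kappa q^n}$. Since $\kappa<\gamma<\alpha/2$, two such orbits satisfy

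$$|y_{n+1}-y'_{n+1}|\ge\tfrac12r^{\kappa q^n}|y_n-y'_n|.$$

Hence $|y_j-y'_j|\le2^{n+1}r^{(\gamma-\kappa)q^n}\to0$, and the claim follows.

The case $j=0$ shows that the maps $\Psi^{(r)}$ agree wherever their domains overlap. Together with $\Psi(0)=0$, they define $\Psi$ on $E$. The orbits $N^n(\Psi(z))$ and $N^{n-1}(\Psi(G(z)))$, $n\ge1$, both satisfy (4.9), because $|G(z)|\le|z|^q$. The case $j=1$ therefore proves (iii).

For the Lipschitz bound, let $z,z'\in E$ with $|z'|\le|z|=r$. If $z'\in\Gamma_r$, Step 2 applies. Otherwise $|z-z'|\ge3r/4$, while $\Psi$ moves both points by at most $r^{1+\gamma}$.

*Step 5: extension.* In both cases we may take $E$ so small that $\operatorname{Lip}((\Psi-\mathrm{id})|_E)\le\frac12$. Kirszbraun's theorem extends $\Psi-\mathrm{id}$ to $\mathbb R^d$ with the same bound. Then $\Psi$ is a bi-Lipschitz homeomorphism, and $B_r\setminus\Psi(E)\subset\Psi(B_{2r}\setminus E)$. This completes (i). ∎

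## 5. Local convergence

**THEOREM 5.1.** *Let $F:\Omega\subseteq\mathbb R^d\to\mathbb R^d$ be twice Fréchet differentiable and satisfy $(\mathbf A_1)$ and $(\mathbf A_2)$. Define $Q$ by (1.4), and let*

$$N(h)=h-F'(x^\star+h)^{-1}F(x^\star+h).$$

(a) *If $Q$ is not nilpotent, all conclusions of Theorem 4.2 hold with $H=Q$ and $p=2$. In particular, every $x_0\in x^\star+B_r$ outside a set of relative volume $O(r^\tau)$ has the form $x^\star+\Psi(z)$ with $z\in E\setminus\{0\}$. For these starting points,*

$$|h_n-Q^n(z)|\le C|Q^n(z)|^{1+\tau},\qquad|h_n|^{2^{-n}}\to g(z)\in(0,1),\qquad\frac{\log|h_{n+1}|}{\log|h_n|}\to2.$$

*If moreover $\det Q'\not\equiv0$, then $h_n=\Psi(Q^n(z))$ for all $n$.*

(b) *If $Q$ is nilpotent, then $|h_{n+d}|\le C|h_n|^{2^d+\alpha}$ for all $n$ and all $x_0$ near $x^\star$. So every such Newton sequence has $R$-order greater than two.*

*Proof.* Newton's method is affine invariant, so we may assume that $x^\star=0$ and $F'(0)=I$. Near $0$ we have $F'(x)=I+O(|x|)$ and $F(x)=x+O(|x|^2)$. The map $N$ is differentiable there, and

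$$N'(x)v=F'(x)^{-1}F''(x)\big[v,F'(x)^{-1}F(x)\big]=F''(0)[v,x]+O(|x|^{1+\alpha}|v|).$$

Since $F''(0)[v,x]=Q'(x)v$, the mean value inequality gives (4.3) with $H=Q$. Part (a) now follows from Theorem 4.2.

If $Q$ is nilpotent, the irreducible sets $\mathbb C^d\supset V_1\supset V_2\supset\cdots$ strictly decrease until they reach $\{0\}$. So $Q^d=0$, and (b) follows from (4.4) with $j=d$. ∎

**REMARK 5.2.** In case (a), $\Psi$ changes distances in $E\cap B_r$, and hence volumes, by a factor $1+O(r^\tau)$. So for every measurable cone $\mathcal C$, the set $\Psi(E\cap\mathcal C)$ has the same density at $0$ as $\mathcal C$.

Consequently, consider any measurable tail property of the directions $h_n/|h_n|$ or of the quotients $|h_{n+1}|/|h_n|^2$ that is unaffected by perturbations tending to zero. Its probability for $x_0$ uniform in $x^\star+B_r$ tends, as $r\to0$, to its probability for the orbit of a uniformly random direction under $Q$. These statistics therefore depend only on $F'(x^\star)^{-1}F''(x^\star)$.

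**REMARK 5.3.** Unlike (1.3), our results are finite-dimensional. Complex systems are included by identifying $\mathbb C^d$ with $\mathbb R^{2d}$. We have not computed $C$ or $\tau$, and we make no claim about the exact order in case (b).

## 6. Examples

It is convenient to prescribe the Newton map. The next lemma is a case of Sternberg's linearization theorem [15].

**LEMMA 6.1.** *Let $N$ be of class $C^k$ near $0$, where $2\le k\le\infty$, with $N(0)=0$ and $N'(0)=0$. Then near $0$ it is the Newton map of a $C^k$ system $F$ with $F(0)=0$, $F'(0)=I$ and $F''(0)=N''(0)$.*

*Proof.* Let $\phi_t$ be the flow of $\dot x=-x+N(x)$. Near $0$, Gronwall's inequality and induction on the order show that $\phi_t$ and each of its derivatives of order at most $k$ are $O(e^{-t})$. The same then holds for $\partial_t(e^t\phi_t)=e^tN\circ\phi_t$.

So $F=\lim_{t\to\infty}e^t\phi_t$ is of class $C^k$, with $F(0)=0$, $F'(0)=I$ and $F\circ\phi_t=e^{-t}F$. Differentiation at $t=0$ gives $F'(x)(x-N(x))=F(x)$. Comparing quadratic terms gives $F''(0)=N''(0)$. ∎

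**EXAMPLE 6.2** (the good set can have empty interior). Let $Q$ be given by (1.5). Then $\det Q'=2u^2\not\equiv0$. If $z$ has polar angle $\phi$, then $Q^n(z)$ lies on the line with angle $\phi+n\vartheta$. Therefore

$$g(z)=|z|\prod_{n\ge0}|\cos(\phi+n\vartheta)|^{2^{-n-1}}.$$

This function vanishes on a dense set of lines, so no set $E$ as in Theorem 4.2 has interior points. Nevertheless, for every $F$ that satisfies $(\mathbf A_1)$, $(\mathbf A_2)$ and has this $Q$, and for all starting points in a set of density one,

$$\frac{|h_{n+1}|}{|h_n|^2}=(1+o(1))\,|\cos(\phi+n\vartheta)|$$

for some $\phi$. These quotients are dense in $[0,1]$. So there is no asymptotic error constant, although the order is exactly two.

**EXAMPLE 6.3** ("density one" cannot be replaced by "almost every", even for $C^\infty$ systems). Start from $1/4$ and repeatedly apply $b\mapsto e^{-1/b}$. Label the resulting numbers $b_{k,j}$, where $k\ge1$ and $0\le j\le k$, in lexicographic order. The discs in $\mathbb R^2$ with centers $(0,b_{k,j})$ and radii $b_{k,j}/2$ are disjoint.

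Let $Q(u,v)=(u^2,0)$. On the disc labeled $(k,j)$, add to $Q$ the following map, multiplied by a bump function equal to $1$ near the center:

$$\begin{cases}\big(0,\ b_{k,1}(1+u)\big),&j=0,\\ \big(0,\ b_{k,j+1}\,v/b_{k,j}\big),&0<j<k,\\ \big(-(v/b_{k,k}-1)^{2^{k+1}},\ 0\big),&j=k.\end{cases}$$

For $j<k$, use a fixed bump function scaled to the disc. The $C^s$ norm of the term is then at most $C_sb_{k,j+1}b_{k,j}^{-s}$. For $j=k$, the map vanishes at the center to order greater than $k$, so we can take the support so small that the term has $C^k$ norm at most $2^{-k}$.

The sum converges in every $C^s$ and defines a smooth map $N$ with Taylor series $Q$ at $0$. For $(u,v)$ sufficiently close to $(0,b_{k,0})$,

$$N^j(u,v)=\big(u^{2^j},\ b_{k,j}(1+u)\big)\quad(1\le j\le k),\qquad N^{k+1}(u,v)=0.$$

By Lemma 6.1 we obtain a $C^\infty$ system with non-nilpotent $Q$, for which Newton's method terminates on open sets arbitrarily close to the solution.

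**EXAMPLE 6.4** (continuity of $F''$ cannot replace $(\mathbf A_2)$). Let $Q(u,v,w)=(4v^2,2vw,w^2)$, which is not nilpotent. If $vw\ne0$ and $n\ge1$, then $(u_n,v_n,w_n)=Q^n(u,v,w)$ satisfies

$$u_n>0,\qquad v_n^2=u_nw_n,\qquad v_n/u_n=2^{-n}w/v.$$

For $k\ge2$, put $K_k=\{(u,v,w)\in B_1:|v|,|w|\ge1/k\}$ and choose $n_k$ with $2^{n_k}\ge k^2$. On the compact set $Q^{n_k}(K_k)$ we have $u>0$ and $|v|,|w|\le u/k$.

Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-1,1]$. Choose smooth compactly supported functions $\chi_k$, uniformly bounded in $C^2$, with $\chi_k(\log u)=1$ on $Q^{n_k}(K_k)$. Define, for $u>0$,

$$S_k(u,v,w)=\Big(0,\ 0,\ \chi(kv/u)\,\chi(kw/u)\,\chi_k(\log u)\,\frac{wv^2}{u}\Big),$$

and extend it by zero. Then $S_k$ is smooth, has compact support away from $0$, and satisfies $\|S_k''\|\le C/k$. Put

$$N(x)=Q(x)-\sum_{k\ge2}t_k^2\,S_k(x/t_k),\qquad t_k=r_k^{2^{n_k}}.$$

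Choose $r_k\to0$ inductively, so fast that the supports of the terms are disjoint and shrink to $0$, and that none of them meets any of the sets $Q^j(r_kK_k)$, $0\le j<n_k$. This is possible because $Q^j(r_kK_k)$ is a compact set avoiding $0$ that scales like $r_k^{2^j}$, while the $k$th support scales like $r_k^{2^{n_k}}$. Then $N$ is of class $C^2$, and $N''(0)=Q''$.

An orbit starting in $r_kK_k$ follows $Q$ for $n_k$ steps. At the next step its third coordinate becomes $w^2-wv^2/u=0$. Since $N(u,v,0)=(4v^2,0,0)$ and $N(u,0,0)=0$, it reaches $0$ two steps later.

By Lemma 6.1 we obtain a $C^2$ system with non-nilpotent $Q$, for which the fraction of starting points in $B_{r_k}$ from which Newton's method terminates tends to $1$. The conclusion of Theorem 5.1(a) fails for this system.
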